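# How Many Rows Must Column-and-Row Generation Generate? The Case of Multi-Stage Cutting Stock

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Column-and-row generation solves linear programs with column-dependent-rows in the hope that few linking constraints are ever needed. We ask how many are unavoidable in the multi-stage cutting stock problem, when the intermediate widths of each stage are confined to a given interval and the number of stages $s$ is part of the input. For stock width $W$, the full formulation has fewer than $sW$ linking rows, and polynomially many in the input size suffice when $s$ is fixed. We construct instances with a single finished width and $s=O(\log^5W)$ stages in which every optimal solution of the LP relaxation uses at least $W^c$ linking rows, for an absolute constant $c>0$. We also prove that deciding whether the LP value is at most a given number is PSPACE-complete, already for a single finished width. Both results hold when no stage but the last can cut a roll into more than two pieces; a roll may pass through a stage uncut. The lower bound concerns exact optimality: for a single finished width, $O(s^2\varepsilon^{-1}\log W)$ rows suffice to come within a factor $1+\varepsilon$ of the optimum.

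Keywords: linear programming; column-and-row generation; column-dependent-rows; multi-stage cutting stock; sparse solutions; PSPACE-completeness.

---

**1. Introduction.** A linear program (LP) with $m$ rows that has an optimal solution has one with at most $m$ positive variables. This fact underlies column generation. However long the search may take, some small restricted master problem contains an optimal solution. In the cutting stock model of Gilmore and Gomory (1961), one pattern per finished width is enough.

Muter, Birbil and Bülbül (2013) extend column generation to problems with *column-dependent-rows*, in which new columns bring new linking constraints with them. Their algorithm maintains a *short restricted master problem* (SRMP) that grows in both directions, so the count above no longer applies. One of their two main examples is the multi-stage cutting stock (MSCS) problem, which has one linking row for each intermediate roll width. They develop the two-stage case and prove that their method terminates with an optimal solution.

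This leaves a basic question: *how many rows must the SRMP contain before it can hold an optimal solution?* The answer is a lower bound for every exact column-and-row generation algorithm on this formulation, whatever its pricing rule.

One might expect the question to be trivial when there is only one finished width. However, the width limits of the machines create gaps. Suppose that the finished width is 1, and that the rolls entering the last three stages, counted from the end, must have widths in $[12,16]$, $[16,26]$ and $[24,32]$. A roll in the third range can be cut without waste only if its width is 24, 25, 26 or 32. Further stages can arrange such gaps in intricate ways.

We make two contributions, both for a single finished width and an unrestricted number of stages. First, the LP relaxation of MSCS is PSPACE-complete (Theorem 4.1). Second, with only $O(\log^5W)$ stages, every optimal solution may need $W^c$ linking rows (Theorem 4.2). The full formulation then has $W^{1+o(1)}$ rows, so the bound is tight up to the value of $c$, which is small in our proof. In particular, no bound polynomial in the input size holds.

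Section 2 presents the model, an upper bound and the related literature. Section 3 shows how width limits simulate computations on sets of vectors, and Section 4 derives the two theorems. Approximate solutions are treated in Section 5, and we conclude in Section 6.

**2. The MSCS Problem.** All data are positive integers, and $[a,b]$ denotes an interval of integers. Rolls are arranged in *levels* $0,\dots,s$. The set $I_0$ consists of the $m$ finished widths, with demands $b_w$, and $I_s=\{W\}$ holds the stock width. For $1\le j<s$, the admissible intermediate widths form a range $I_j=[L_j,U_j]$ with $U_j\le W$.

A *pattern* $k\in K_j$ consists of a width $w_k\in I_j$ and nonnegative integers $C_{wk}$, $w\in I_{j-1}$, with $\sum_w wC_{wk}\le w_k$. As usual, it may consist of a single piece. The LP relaxation is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k\in K_s}x_k,\\
\text{subject to}\quad&\sum_{k\in K_1}C_{wk}x_k\ge b_w,&&w\in I_0,\\
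&\sum_{k\in K_{j+1}}C_{wk}x_k-\sum_{k\in K_j:\,w_k=w}x_k\ge0,&&w\in I_j,\ 1\le j<s,\\
&x\ge0.
\end{aligned}\tag{1}
$$

For $s=2$, this is the model (3)–(6) of Muter et al. (2013), with a prescribed range of intermediate widths. A solution *uses* the linking row $(j,w)$ if some positive variable has a nonzero coefficient in it. We write $R$ for the least number of linking rows used by an optimal solution. Any SRMP that contains an optimal solution has at least $R$ linking rows, and $R<sW$.

**2.1 Basic Properties.** A *cutting tree* assigns a pattern to one stock roll, and then a pattern (possibly empty) to each intermediate roll obtained. Its *yield* is the vector of finished rolls produced.

PROPOSITION 2.1 *Every feasible instance satisfies $R\le m\sum_{i=1}^{s-1}\big(\log_2(W+1)\big)^i$. Moreover, some optimal solution is a nonnegative combination of at most $m$ cutting trees.*

PROOF. Take a feasible $x$ of value $z$ and grow a random tree. Cut the stock roll by pattern $k$ with probability $x_k/z$. Cut an intermediate roll by a pattern $k$ of its level and width with probability $x_k$ divided by the production of that roll in $x$, and otherwise use the empty pattern. The expected yield is at least $b/z$. Hence (1) is equivalent to covering $b$ fractionally by yields of trees. A basic optimal solution of the latter LP uses at most $m$ yields, which we may take to be vertices of the convex hull of all yields.

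Each vertex is the unique maximizer of a linear function. For each level and width, fix a pattern that is optimal for this function and has the fewest distinct piece widths. Suppose it has more than $\log_2(W+1)$ of them. Then two disjoint nonempty sets of its piece widths have the same sum. Exchanging either set for the other is feasible, so neither exchange alters the value. Repeating one exchange eliminates a width, a contradiction. The tree built from these patterns has at most $(\log_2(W+1))^i$ distinct widths on level $s-i$. □

In particular, $m\log_2(W+1)$ rows suffice for two stages. Our lower bounds use *unit instances*, in which $I_0=\{1\}$ and the demand is $W$. Let $S_0=\{1\}$, and let $S_j$ be the set of widths in $I_j$ that are sums of elements of $S_{j-1}$, with repetition allowed. These are the widths that can be cut down to finished rolls without waste.

LEMMA 2.1 *In a unit instance, every feasible solution has value at least 1, and value 1 is attained if and only if $W\in S_s$. For every solution of value 1, there is a waste-free cutting tree all of whose intermediate rolls correspond to rows used by that solution.*

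PROOF. The total width in a feasible solution cannot increase when rolls are cut, or when they are passed on through a linking row. It starts at $W$ times the objective value and ends at no less than $W$. So the value is at least 1. If it equals 1, all linking rows are tight and all positive patterns are waste-free. Every intermediate roll produced is then cut by some positive pattern, and following such patterns from the stock roll gives the tree. Conversely, a waste-free tree is a solution of value 1. □

**2.2 Related Literature.** The MSCS model and the first row-and-column generation method for it are due to Zak (2002a,b). Muter et al. (2013) and Muter and Sezer (2018) give exact methods for two stages. Zak, and Muter and Sezer, confine the intermediate widths to an interval, as we do. Such limits are essential, since otherwise one intermediate roll of width $W$ per level would suffice. We know of no earlier lower bound on $R$.

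Sparsity has been studied extensively for single-stage *integer* problems. The exchange argument in Proposition 2.1 is that of Eisenbrand and Shmonin (2006). Goemans and Rothvoss (2020) solve bin packing in polynomial time for a fixed number of item sizes, and Koana and Kumabe (2026) show that it is fixed-parameter tractable. Jansen et al. (2025) prove that an optimal packing may need exponentially many patterns in the number of item sizes. That bound relies on integrality and on many item sizes, whereas ours holds for the LP with one finished width.

Techniques closest to ours come from counter automata. Fearnley and Jurdziński (2015) prove PSPACE-hardness of reachability with one bounded counter. They pack several counters into one number and test them from the most significant end, an idea we use in Lemma 3.2 and Section 4.1. For branching systems with one counter, Figueira et al. (2017) prove PSPACE-completeness under binary encoding, and Mazowiecki and Pilipczuk (2019) study the bounded variant. Göller et al. (2016) observe that a derivation in a branching system with cycles can need exponentially many counter values. These models have control states and arbitrary transitions. A unit instance has only one interval per stage, and in Theorem 4.2 its depth is polylogarithmic in $W$.

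Finally, forcing numbers to be equal through their sum and their sum of squares goes back to Behrend (1946). The main new ingredient here is the way Section 4.2 lets many such tests share the same digits.

**3. Proposed Construction.** We first show that width limits can perform two operations on a set $X$ of integers. A level $j$ of a unit instance is in *state* $(a,g,X)$ if $g$ is a positive multiple of 4 and

$$a\ge3g,\qquad X\subseteq[0,g/4],\qquad I_j=[a,a+g],\qquad S_j=(a+X)\cup\{a+g\}.$$

A roll of width $a+x$ on this level *encodes* $x\in X$. The extra width $a+g$ serves as ballast.

LEMMA 3.1 *Suppose that a level is in state $(a,g,X)$.*

a. *Two further levels lead to state $(2a,2g,X+X)$. In a waste-free tree, a roll encoding $y$ contains rolls of the original level encoding some $x,x'$ with $x+x'=y$.*

b. *If $F\subseteq[0,g/4]$ is a union of $r$ disjoint intervals, then $r+2$ further levels lead to state $(2a+g,g,X\cap F)$. In a waste-free tree, a roll encoding $x$ contains a roll of the original level encoding $x$.*

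*No pattern on the new levels has more than two pieces.*

PROOF. All ranges below lie in $[a,2a+2g]$, and $2a+2g<3a$. Hence a pattern has at most two pieces, and if it has two, both are narrower than $2a$.

a. The range $[a+g,\,2a+g/2]$ gives the waste-free widths $\{a+g\}\cup(2a+X+X)$. The next range, $[2a,2a+2g]$, keeps $2a+X+X$ as single pieces and adds only $2(a+g)$.

b. Let $F=\bigcup_{i=1}^r[l_i,u_i]$ in increasing order, and put $l_{r+1}=g$. Use the ranges

$$[a+l_1,\,a+g];\qquad[a+l_{i+1},\,2a+g+u_i],\ \ i=1,\dots,r;\qquad[2a+g,\,2a+2g].$$

No new width below $2a$ ever arises. A sum of two pieces either lies in $[2a,2a+g/2]$, or equals $2a+g+x$ with $x\in X$, or equals $2a+2g$.

The width $2a+g+x$ can be formed only from $a+g$ and $a+x$. On the $i$th middle level this is possible exactly when $a+x$ survived the preceding lower bound and the sum respects the current upper bound, that is, when $l_i\le x\le u_i$. Once formed, this width survives all later ranges as a single piece. The last range removes $a+g$ and $[2a,2a+g/2]$, and adds only $2a+2g$.

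The statements about trees follow from these descriptions. □

It is more convenient to work with vectors than with widths.

DEFINITION 3.1 *A* scheme *of depth $D$ consists of a box $\mathcal B=\prod_{i=1}^d[-M_i,M_i]$ with all $M_i\ge1$, a nonempty set $V_0\subseteq\mathcal B$, and* filters *$F_1,\dots,F_D\subseteq\mathcal B$. Each filter is a nonempty union of lexicographic intervals, and $F_D=\{z^*\}$. We put*

$$V_j=(V_{j-1}+V_{j-1})\cap F_j,$$

*and require $V_{j-1}+V_{j-1}\subseteq\mathcal B$ for all $j$. The* size *of the scheme is $|V_0|$ plus the total number of intervals. A* derivation *is a complete binary tree of height $D$ whose nodes of height $j$ carry vectors of $V_j$, each inner node carrying the sum of its children.*

Fixing some leading coordinates and bounding the next one defines a lexicographic interval. This is the only kind we need.

LEMMA 3.2 *From a scheme of size $N$, one can compute in polynomial time a unit instance with $s=O(N)$ and $\log W=O(D+\log|\mathcal B|)$ that has the following properties.*

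a. *$W\in S_s$ if and only if the scheme has a derivation.*

b. *Every waste-free cutting tree gives a derivation in which distinct vectors of the same height are encoded by distinct widths on one intermediate level.*

c. *No pattern on levels $2,\dots,s$ has more than two pieces.*

PROOF. Let $H=(|\mathcal B|-1)/2$ and $\varphi(z)=\sum_iz_i\prod_{k>i}(2M_k+1)$. This map is additive, and it is an increasing bijection from $\mathcal B$, ordered lexicographically, onto $[-H,H]$. Put $X_j=\varphi(V_j)+2^jH$.

Start with the ranges $[12H,16H]$, $[16H,26H]$ and $[24H,32H]$. As in the example of Section 1, they lead to state $(24H,8H,[0,2H])$. Lemma 3.1b reduces $[0,2H]$ to $X_0$. For $j=1,\dots,D$, apply Lemma 3.1a, and then Lemma 3.1b with $F=\varphi(F_j)+2^jH$. At this point $g=2^{j+3}H$, so $F\subseteq[0,g/4]$, and the resulting set is $X_j$.

Let $(a,g,X_D)$ be the final state. Add the stock level with $W=a+\varphi(z^*)+2^DH$. Since $W\le a+g/4<2a$, we have $W\in S_s$ exactly when $z^*\in V_D$. Upper bounds above $W$ can be lowered to $W$ without changing any cutting tree.

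Each operation at most triples $a$, which gives the bound on $W$. Parts b and c follow from Lemma 3.1 and the injectivity of $\varphi$ on $\mathcal B$. □

**4. Applications of the Construction.** We now design two schemes. The first evaluates a quantified Boolean formula, and the second has only derivations with many distinct vectors.

**4.1 Complexity of the LP Relaxation.**

THEOREM 4.1 *With $s$ part of the input and all numbers in binary, deciding whether (1) has a solution of value at most a given rational number is PSPACE-complete. It is PSPACE-hard already for the threshold 1 and unit instances in which no pattern on levels $2,\dots,s$ has more than two pieces.*

PROOF. *Membership.* By Proposition 2.1, it suffices to enumerate $m$-tuples of yields, check that each is attainable, and solve an LP with $m$ columns. Let $A(j,t,w,y)$ state that at most $2^t$ rolls of level $j$, of total width at most $w$, can yield $y$.

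For $t\ge1$, try all splits of $w$ and $y$ into two instances with $t-1$. For $t=0$, $j\ge1$ and $y\ne0$, try $A(j-1,\lceil\log_2W\rceil,w',y)$ for all $w'\in I_j$ with $w'\le w$. The remaining cases are immediate. The recursion has depth $O(s\log W)$, so polynomial space suffices.

*Hardness.* Deciding the truth of $\mathsf Q_qY_q\cdots\mathsf Q_1Y_1\,\Phi$, where $\Phi$ is a 3-CNF formula with $r$ clauses, is PSPACE-complete (Stockmeyer and Meyer, 1973). Consider nonnegative integer vectors with entries $t_i,f_i,h_i$ for each variable, an entry $\sigma_C$ for each clause $C$, and one blank entry. We use the equations

$$t_i+f_i=1\ \ \text{for all }i,\qquad\sum_{Y_i\in C}t_i+\sum_{\neg Y_i\in C}f_i-\sigma_C=1\ \ \text{for all }C,\tag{2}$$

$$(\mathrm E_i):\ t_i+2^{i-1}h_i=2^{i-1},\qquad(\mathrm A_i):\ h_i=1,$$

where $(\mathrm A_i)$ is present only if $\mathsf Q_i=\forall$.

Let $\nu$ be the least integer with $2^\nu\ge2q+2r$. Let $Z_0$ consist of the vectors with entry sum $2^\nu$ that satisfy (2) and $(\mathrm E_1)$. Let $Z_i$ consist of the sums of two elements of $Z_{i-1}$ that satisfy $(\mathrm A_i)$ and $(\mathrm E_{i+1})$, where present. For an assignment $\tau=(\tau_l)_{l>i}$, let $\Phi_i(\tau)$ be the truth value of $\mathsf Q_iY_i\cdots\mathsf Q_1Y_1\Phi$. We prove two claims by induction on $i$.

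(i) *If some $z\in Z_i$ has $t_l=2^i\tau_l$ for all $l>i$, then $\Phi_i(\tau)$ holds.*

For $i=0$ this follows from (2). Otherwise, each of the two summands of $z$ has $0\le t_l\le2^{i-1}$, and hence $t_l=2^{i-1}\tau_l$, for all $l>i$. By $(\mathrm E_i)$, each has $h_i\in\{0,1\}$ and $t_i=2^{i-1}(1-h_i)$. So each certifies $\Phi_{i-1}$ with $Y_i=1-h_i$. If $\mathsf Q_i=\forall$, then $(\mathrm A_i)$ forces these two values to differ.

(ii) *If $\Phi_i(\tau)$ holds, and $(\chi_l)_{l>i}$ is binary with $\chi_{i+1}=1-\tau_{i+1}$ when $i<q$, then some $z\in Z_i$ has $t_l=2^i\tau_l$ and $h_l=\chi_l$ for all $l>i$.*

For $i=0$, the entries required sum to at most $2q+2r$, and the blank entry makes up the rest. Otherwise, take both values of $Y_i$ if it is universal, or a winning value twice if it is existential. Apply the induction hypothesis to each, with $h_l=\chi_l$ in the first vector and $h_l=0$ in the second for $l>i$. Their sum is as required.

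Thus the formula is true if and only if $Z_q\neq\emptyset$. To obtain a scheme, map each vector to the left-hand sides of (2), $(\mathrm E_1)$, $(\mathrm A_1)$, $(\mathrm E_2),\dots$, in this order. Let $V_0$ be the image of the unit vectors, and let $F_j=\mathcal B$ for $j<\nu$. The filter $F_{\nu+i}$ fixes all coordinates tested in forming $Z_0,\dots,Z_i$; a coordinate tested earlier has a known value that doubles at each step.

Each filter is then one lexicographic interval, the last is a single vector, and $V_{\nu+i}$ is the image of $Z_i$. The bounds $M_i=3\cdot2^{\nu+2q}$ suffice. Lemmas 3.2 and 2.1 complete the proof. □

**4.2 The Number of Rows.** We want $2^{\Omega(q)}$ distinct vectors in a scheme with $\log|\mathcal B|=O(q)$. The method of Section 4.1 is too costly. Its $i$th test concerns a sum of $2^{i-1}$ terms and occupies about $i$ binary digits of its own, which makes order $q^2$ digits in total. We therefore let the tests overlap, and use a single quadratic penalty to stop one test from compensating for another.

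A *label* is an integer $\omega\in[0,2^q-1]$ with bits $\omega_0,\dots,\omega_{q-1}$. Its *rank* $\rho(\omega)$ is its number of trailing zeros, with $\rho(0)=q$.

A *tournament* is a labelled complete binary tree of height $q$ with the following property. Of any two siblings of height $j$, one has rank $j$ and the other has larger rank, and the parent inherits the label of the latter. Thus a leaf labelled $\omega$ passes its label exactly to its ancestors of height at most $\rho(\omega)$. The *canonical* tournament has the leaves $0,1,\dots,2^q-1$ in this order. We write $h(v)$ for the height of a node, and $v\preceq u$ if $v$ lies in the subtree of $u$.

*Registers.* Each $\gamma\in[1,q-1]$ is called a *register*. Let $\ell=\ell(\gamma)$ be the largest power of two dividing $\gamma$, and put

$$\alpha_\gamma=\gamma+3-9\ell,\qquad\beta_\gamma=\gamma+3-3\ell,\qquad B_\gamma=\{t\le q-1:\ \gamma+\ell\le t+1<\gamma+3\ell\}.$$

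Let $\xi_\gamma(\omega)<4^\ell$ be the integer whose binary digits are $(\omega_t)_{t\in B_\gamma}$. For heights $j\ge0$, define

$$e_\gamma(j)=\begin{cases}1,&\alpha_\gamma\le j<\beta_\gamma,\\-\sum_{\max(\alpha_\gamma,0)\le i<\beta_\gamma}2^{\beta_\gamma-i},&j=\beta_\gamma,\\0,&\text{otherwise.}\end{cases}$$

When such a function is applied to a node, we mean the height and label of that node. The weights $e_\gamma$ sum to zero over every subtree of height at least $\beta_\gamma$. A node $u$ of height $\gamma$ has fewer than $2^{9\ell-2}$ nodes of height at least $\alpha_\gamma$ in its subtree, so

$$\sum_{v\preceq u}|e_\gamma(v)|\le2^{9\ell}.\tag{3}$$

We call $u$ *faulty* if some $v\preceq u$ with $\alpha_\gamma\le h(v)<\beta_\gamma$ differs in $\xi_\gamma$ from its ancestor of height $\beta_\gamma$. If $u$ is not faulty, then

$$\sum_{v\preceq u'}e_\gamma(v)\xi_\gamma(v)=0\quad\text{for every }u'\preceq u\text{ with }h(u')\ge\beta_\gamma.\tag{4}$$

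The registers hand each bit on from one to the next. For $t\in[1,q-1]$ and a power of two $\ell$, put

$$\gamma_\ell=2\ell\lfloor(t+1)/(2\ell)\rfloor-\ell,\qquad\beta^{(\ell)}=\gamma_\ell+3-3\ell.$$

The positive numbers $\gamma_\ell$ are exactly the registers with $t\in B_\gamma$, and they satisfy $\ell(\gamma_\ell)=\ell$. The number $\gamma_1=\beta^{(1)}$ is the largest odd number not exceeding $t$.

LEMMA 4.1 *Let $h(v)\le\gamma_1$. Suppose that, for each $\ell$ with $\beta^{(\ell)}>h(v)$, the ancestor of $v$ of height $\gamma_\ell$ is not faulty. Then $v$ agrees in bit $t$ with its ancestor of height $\gamma_1$.*

PROOF. Since $\gamma_\ell-\gamma_{2\ell}\in\{\ell,3\ell\}$, we have $\gamma_\ell+3-9\ell\le\beta^{(2\ell)}<\beta^{(\ell)}$. If $h(v)<\gamma_1$, take the largest $\ell$ with $\beta^{(\ell)}>h(v)$. Then $\gamma_\ell\ge1$ and $\alpha_{\gamma_\ell}\le h(v)<\beta_{\gamma_\ell}$. So $v$ agrees in bit $t$ with its ancestor of height $\beta^{(\ell)}$. Repeat the argument from that ancestor. □

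*Content and penalty.* A register $\gamma$ *covers* a height $j$ if $\gamma-\ell(\gamma)/2<j<\gamma$. In that case

$$\ell(j)\le\gamma-j,\qquad\ell(j)\le\ell(\gamma)/4,\qquad j>\alpha_j>\beta_\gamma.\tag{5}$$

Indeed, $\ell(j)=\ell(\gamma-j)<\ell(\gamma)/2$, and $\alpha_j>\gamma+3-\frac{11}{4}\ell(\gamma)$.

Let $Q=2^{25}$ and $\Lambda=2^{49}$, and define

$$\zeta_\gamma(j,\omega)=\sum_{r\text{ covered by }\gamma}Q^{\gamma-r}e_r(j)\,\xi_r(\omega).$$

By (5), this vanishes unless $\beta_\gamma<j<\gamma$. The *content* and the *penalty* of a label are

$$\psi(\omega)=\sum_{j=0}^{\rho(\omega)}\sum_\gamma Q^{q-\gamma}e_\gamma(j)\,\xi_\gamma(\omega),$$

$$p(\omega)=\sum_{j=0}^{\rho(\omega)}\sum_\gamma\Lambda^\gamma\big(e_\gamma(j)\xi_\gamma(\omega)+2\zeta_\gamma(j,\omega)\big)\xi_\gamma(\omega).$$

We subject a tournament to two tests.

(T1) For each node of height $j\in[1,q-1]$, the total content of the leaves below it is at most $Q^{q-j}/2$ in absolute value.

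(T2) The total penalty of all leaves is zero.

For a node $u$ of height $j$, let $G_r(u)$ be the sum of $e_r(v)\xi_r(v)$ over all nodes $v$ whose label comes from a leaf below $u$. If $j\ge\beta_r$, only nodes $v\preceq u$ contribute. Define the integer

$$T(u)=\sum_{r\le j}Q^{j-r}G_r(u).$$

LEMMA 4.2 *Let $u$ have height $j\in[1,q-1]$, and suppose that no faulty ancestor of $u$ has a height that covers $j$. Then (T1) holds at $u$ if and only if $T(u)=0$.*

PROOF. The total content below $u$, divided by $Q^{q-j}$, is $\sum_rQ^{j-r}G_r(u)$. If $r$ covers $j$, then $G_r(u)=0$ by (4) and (5). If $r>j$ does not cover $j$, then $\ell(r)\le2(r-j)$. Applying (3) to the ancestor of height $r$ gives $|G_r(u)|\le2^{11\ell(r)}\le2^{22(r-j)}$. The sum therefore differs from the integer $T(u)$ by at most $\sum_{d\ge1}8^{-d}=1/7$. □

For a node $u$ of height $\gamma\in[1,q-1]$, put

$$P(u)=\sum_{v\preceq u}\big(e_\gamma(v)\xi_\gamma(v)+2\zeta_\gamma(v)\big)\xi_\gamma(v).$$

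Every node receives its label from exactly one leaf, so the total penalty equals $\sum_u\Lambda^{h(u)}P(u)$. We call $u$ *exposed* if it has a faulty ancestor of height at least $\gamma+\ell(\gamma)/2$.

LEMMA 4.3 *Let $u$ have height $\gamma\in[1,q-1]$, and let $\ell=\ell(\gamma)$.*

a. *$|P(u)|\le2^{23\ell}$.*

b. *If the tournament passes (T1) and $u$ is not exposed, then $P(u)\ge1$ if $u$ is faulty, and $P(u)=0$ otherwise.*

PROOF. a. A covered register $r=\gamma-d$ has $\ell(r)\le d<\ell/2$, and there are $2^d$ nodes of height $r$ below $u$. By (3),

$$\sum_{v\preceq u}|\zeta_\gamma(v)|\le\sum_{1\le d<\ell/2}2^{25d}\,2^d\,2^{11d}\le2^{19\ell}.$$

Hence $|P(u)|\le2^{13\ell}+2^{21\ell+1}\le2^{23\ell}$.

b. We first derive a linear identity. By (5), any register that covers $\gamma$ is at least $\gamma+\ell$. Since $u$ is not exposed, Lemma 4.2 gives $T(u)=0$.

Put $j_0=\gamma-\lceil\ell/2\rceil$. The heights strictly between $j_0$ and $\gamma$ are exactly those covered by $\gamma$. None of them covers $j_0$, because for such an $r$ the difference $r-j_0$ is a positive multiple of $\ell(r)$. The register $\gamma$ does not cover $j_0$ either. So every register that covers $j_0$ exceeds $\gamma$, and therefore covers $\gamma$.

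Lemma 4.2 thus also gives $T(u')=0$ for all $u'\preceq u$ of height $j_0$. (If $j_0=0$, then $T(u')$ is an empty sum.) For $r\le j_0$ we have $G_r(u)=\sum_{u'}G_r(u')$. Subtracting $Q^{\gamma-j_0}\sum_{u'}T(u')$ from $T(u)$ leaves

$$\sum_{v\preceq u}\big(e_\gamma(v)\xi_\gamma(v)+\zeta_\gamma(v)\big)=0.\tag{6}$$

Next, we show that $\xi_\gamma$ takes one value $\bar\xi$ on all $v\preceq u$ with $h(v)\ge\beta_\gamma$. Fix $t\in B_\gamma$, so that $\gamma=\gamma_\ell\le\gamma_1$. If $\beta^{(\ell')}>h(v)$, then $\ell'\le\ell/2$ and

$$\gamma_{\ell'}\ge\gamma+\ell-\ell'\ge\gamma+\ell/2.$$

The ancestor of $v$ at that height is an ancestor of $u$, and it is not faulty because $u$ is not exposed. By Lemma 4.1, bit $t$ of $v$ equals bit $t$ of the ancestor of $u$ of height $\gamma_1$. This does not depend on $v$.

In particular, $\xi_\gamma(v)=\bar\xi$ wherever $\zeta_\gamma(v)\ne0$. Using (6) and $\sum_{v\preceq u}e_\gamma(v)=0$, we obtain

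$$P(u)=\sum_{v\preceq u}e_\gamma(v)\big(\xi_\gamma(v)^2-2\bar\xi\,\xi_\gamma(v)\big)=\sum_{\substack{v\preceq u\\ \alpha_\gamma\le h(v)<\beta_\gamma}}\big(\xi_\gamma(v)-\bar\xi\big)^2.$$

This nonnegative integer is positive exactly when $u$ is faulty. □

LEMMA 4.4 *The canonical tournament passes (T1) and (T2). Every tournament that passes both tests has at least $2^{\lfloor q/2\rfloor}$ distinct leaf labels.*

PROOF. In the canonical tournament, all labels in a subtree of height $j$ agree in the bits $t\ge j$. Every $t\in B_\gamma$ satisfies $t\ge\gamma\ge\beta_\gamma$, so no node is faulty. By (4), $T(u)=0$ for all $u$. Lemma 4.2 then gives (T1), and Lemma 4.3b gives (T2).

Now let a tournament pass both tests, and suppose that it has a faulty node. Let $\mathcal M$ be the set of faulty nodes without a faulty proper ancestor. These nodes are not exposed, so $P\ge1$ on $\mathcal M$. All other unexposed nodes have $P\ge0$.

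An exposed node $u$ lies at some distance $d\ge\ell(h(u))/2$ below a member of $\mathcal M$, so $|P(u)|\le2^{46d}$. Each member has at most $2^d$ nodes at distance $d$ below it. The total penalty is therefore at least

$$\sum_{u\in\mathcal M}\Lambda^{h(u)}\Big(1-\sum_{d\ge1}2^d\,2^{46d}\,\Lambda^{-d}\Big)=\frac23\sum_{u\in\mathcal M}\Lambda^{h(u)}>0,$$

contrary to (T2). Hence no node is faulty.

By Lemma 4.1, for every odd $t\le q-1$, each leaf agrees in bit $t$ with its ancestor of height $t$. Siblings of height $t$ differ in bit $t$, by their ranks. Descend from the root to both children at even heights and to one child at odd heights. This reaches $2^{\lfloor q/2\rfloor}$ leaves, and their labels are pairwise distinct. □

It remains to generate the $2^q$ possible leaves from polynomially many vectors, while spending only $O(q)$ further digits.

THEOREM 4.2 *There are a constant $c>0$ and unit instances with arbitrarily large $W$ and $s=O(\log^5W)$ stages in which every optimal solution of (1) uses at least $W^c$ linking rows. In these instances, no pattern on levels $2,\dots,s$ has more than two pieces.*

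PROOF. Let $n=2^\mu$ and $q=n\mu$, where $\mu\ge1$. Split each label into $n$ blocks $\omega^{(1)},\dots,\omega^{(n)}\in[0,n-1]$ of $\mu$ bits. For a fixed rank $\rho$, each of $\psi(\omega)$, $p(\omega)$ and $\omega$ is an integer polynomial of degree at most two in the bits. Hence

$$\big(\psi(\omega),p(\omega),\omega\big)=\sum_{i,k=1}^nf_{\rho ik}\big(\omega^{(i)},\omega^{(k)}\big),$$

where the $f_{\rho ik}$ take values in $\mathbb Z^3$ with entries bounded by $2^{O(q)}$. Having rank $\rho$ means that certain bits have prescribed values, so it is a separate condition on each block.

*Initial vectors.* The set $V_0$ has one vector for each $(\rho,i,k,y,y')$, where $y$ and $y'$ are values of blocks $i$ and $k$ compatible with rank $\rho$, and $y=y'$ if $i=k$. Its coordinates are, in order:

1. the *tag* $(\kappa,\kappa^2)$, where $\kappa=\rho n^2+(i-1)n+(k-1)$;
2. $n$ pairs of *check coordinates*, described next;
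3. the vector $f_{\rho ik}(y,y')$.

If $i\ne k$, check pair $i$ is $(y,y^2)$ and check pair $k$ is $(y',y'^2)$. If $i=k$, check pair $i$ is $-(2n-2)(y,y^2)$. All other check pairs are zero.

The tag of a run of consecutive integers is the sum of their tags. Given the tag sum of two runs of a known common length, one can recover the sum and the sum of squares of their starting points. The tag sum therefore determines the unordered pair of runs.

*Assembling a label.* For $j=1,\dots,2\mu$, the filter $F_j$ keeps the tags of the runs of length $2^j$ in $[0,(q+1)n^2-1]$ that start at a multiple of $2^j$. By induction, what is kept are the sums of one initial vector for each $\kappa$ in such a run. For $j=2\mu$, this means one vector for each pair $(i,k)$, all with the same $\rho$. Let $\theta_\rho$ be the resulting tag.

The filter $F_{2\mu}$ also requires all check coordinates to vanish. Then the $2n-2$ values proposed for block $i$ by the off-diagonal vectors have mean $y$ and mean square $y^2$, where $y$ is the value in the vector for $(i,i)$. So they all equal $y$. Consequently,

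$$V_{2\mu}=\big\{\big(\theta_{\rho(\omega)},\,0,\,\psi(\omega),\,p(\omega),\,\omega\big):\ \omega\in[0,2^q-1]\big\}.$$

*Playing the tournament.* Put $o_0=0$ and $o_j=2o_{j-1}+\theta_{j-1}$. For $1\le j<q$, the filter $F_{2\mu+j}$ keeps the vectors with a tag $o_j+\theta_\rho$ for some $\rho\in[j,q]$, zero check coordinates, and content at most $Q^{q-j}/2$ in absolute value. The last filter keeps only the sum $z^*$ of all vectors in $V_{2\mu}$. This vector has tag $o_q+\theta_q$ and, by Lemma 4.4, penalty zero.

A node with tag $o_j+\theta_\rho$ must have children with tags $o_{j-1}+\theta_{j-1}$ and $o_{j-1}+\theta_\rho$. So the part of any derivation from height $2\mu$ upwards is a tournament that passes (T1) and (T2). Conversely, the canonical tournament gives a derivation. By Lemma 4.4, derivations exist, and each has at least $2^{\lfloor q/2\rfloor}$ distinct vectors of height $2\mu$.

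*Size.* We have $|V_0|\le(q+1)n^4$, and the filters have $O(q^3)$ intervals in total. The tags and the last three coordinates are bounded by $2^{O(q)}$. The check coordinates are bounded by $2n^5$ up to step $2\mu$, and are zero afterwards. Therefore

$$\log|\mathcal B|=O(q+n\log n)=O(q).$$

Lemma 3.2 gives a unit instance with $s=O(q^5)$, $\log W=O(q)$ and $W\in S_s$. By Lemmas 2.1 and 3.2b, every optimal solution uses at least $2^{\lfloor q/2\rfloor}$ rows on a single level. A level has at most $W$ widths, so $\log W=\Theta(q)$, and the theorem follows. □

These instances have encoding length $O(\log^6W)$. Their optimal value is attained by a single cutting tree, so the same bound holds for the integer problem.

**5. An Extension.** With one finished width, the need for many rows disappears once a small relative error is allowed.

PROPOSITION 5.1 *For every feasible instance with $m=1$ and every $\varepsilon\in(0,1]$, some solution of value at most $1+\varepsilon$ times the optimum uses $O(s^2\varepsilon^{-1}\log(W+1))$ linking rows.*

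PROOF. Put $\delta=\varepsilon/(2s)$ and $J_0=I_0$. For $j\ge1$, let $f_j(w)$ be the largest yield of a level-$j$ roll of width $w$ when only widths from $J_0,\dots,J_{j-1}$ are used below it. For each integer $i\ge0$, let $J_j$ contain the smallest $w\in I_j$ with $f_j(w)\ge(1+\delta)^i$, if there is one. Yields are at most $W$, so $|J_j|=O(\delta^{-1}\log(W+1))$.

A level-$j$ piece with $f_j(w)>0$ can be replaced by a member of $J_j$ that is no wider and loses a factor of at most $1+\delta$. By induction, $f_s(W)$ is within a factor $(1+\delta)^s\le1+\varepsilon$ of the largest possible yield. By Proposition 2.1, the optimal value of (1) is the demand divided by that largest yield. □

**6. Conclusions and Future Research.** A small optimal restricted master problem always exists in classical column generation, but this guarantee does not carry over to column-dependent-rows. For MSCS with width limits, it survives for any fixed number of stages, and for approximate solutions with one finished width. With polylogarithmically many stages, even a single finished width can force a fixed power of the number of rows in the full formulation. When the number of stages is unrestricted, the LP relaxation is PSPACE-complete.

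Two questions remain. We have not optimized the exponent in Theorem 4.2, and we do not know whether $R$ can reach $W^{1-o(1)}$ with polylogarithmically many stages. Also, Lemma 3.1 lets rolls pass through a stage uncut. Our proofs do not settle the variant in which every stage must cut every roll into at least two pieces.

**References**

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332.

Eisenbrand, F. and Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568.

Fearnley, J. and Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36.

Figueira, D., Lazić, R., Leroux, J., Mazowiecki, F., and Sutre, G. (2017). Polynomial-space completeness of reachability for succinct branching VASS in dimension one. In *Proceedings of ICALP 2017*.

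Gilmore, P. C. and Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. *Operations Research*, 9(6):849–859.

Goemans, M. X. and Rothvoss, T. (2020). Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6):38:1–38:21.

Göller, S., Haase, C., Lazić, R., and Totzke, P. (2016). A polynomial-time algorithm for reachability in branching VASS in dimension one. arXiv:1602.05547.

Jansen, K., Ohnesorge, F., Pirotton, L., and Tutas, M. (2025). The support of bin packing is exponential. arXiv:2512.02758.

Koana, T. and Kumabe, S. (2026). High-multiplicity bin packing is FPT. arXiv:2609.16923.

Mazowiecki, F. and Pilipczuk, M. (2019). Reachability for bounded branching VASS. In *Proceedings of CONCUR 2019*. arXiv:1904.10226.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2013). Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows. *Mathematical Programming*, 142(1–2):47–82.

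Muter, İ. and Sezer, Z. (2018). Algorithms for the one-dimensional two-stage cutting stock problem. *European Journal of Operational Research*, 271(1):20–32.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In *Proceedings of STOC 1973*, pages 1–9.

Zak, E. (2002a). Modeling multistage cutting stock problems. *European Journal of Operational Research*, 141(2):313–327.

Zak, E. (2002b). Row and column generation technique for a multistage cutting stock problem. *Computers & Operations Research*, 29(9):1143–1156.
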